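# How Small Can a Load-Balancing Cache Be? Exact Memory Bounds for Distributed Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache of $O(n\log n)$ hot objects balances $n$ hash-partitioned storage servers. DistCache spreads such a cache over two layers and argues that $O(ml\log l+m\log m)$ objects then suffice for $m$ clusters of $l$ servers. We determine how much memory is needed. We consider read workloads that are fixed before the random hash functions are drawn and that use at most a fixed fraction $\rho<1$ of the storage throughput. The cache contents are chosen once per workload.

Suppose that $l\to\infty$ and that, as in DistCache, the choice of cached objects ignores which server of a cluster stores them. Then the worst-case cache size is $(\gamma(\rho)+o(1))\,n\ln n$ for an explicit $\gamma$, however many layers are used. In particular, the DistCache size is insufficient whenever it is $o(n\log n)$. If the choice may depend on the servers, the logarithm disappears. The worst-case size is then $(\kappa(\rho)+o(1))\,n$, where
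$$\kappa(\rho)=\max_{j\ge1}\ \mathbb E\,(\mathrm{Poi}(j\rho)-j+1)^+ ,$$
and $\kappa(\rho)=\rho$ for $\rho\le0.796$. Finally, suppose that $m$ is large, the query rate is at most an eighth of a cache layer's throughput, and no object exceeds half of a cache node's throughput. Then the DistCache topology needs only one object per upper-layer node and $\kappa(\rho)l+O(\sqrt l\log 2l)$ objects per lower-layer node.

## 1 Introduction

Large key-value stores assign objects to servers by hashing. When a few objects attract many queries, the servers that hold them saturate first. Fan et al. [1] proved that a fast cache holding the $O(n\log n)$ hottest objects removes this bottleneck for $n$ servers. Their bound motivates the small caches of SwitchKV [2] and NetCache [3]. Cache size matters in these systems because fast memory, and switch memory in particular, is scarce.

DistCache, by Liu et al. [4], extends the approach to $m$ clusters of $l$ servers with two layers of cache nodes. Its main theorem shows that the two layers can absorb the queries to a set of hot objects. The paper also argues that layering saves memory, reducing the cache from $O(ml\log(ml))$ objects to $O(ml\log l+m\log m)$. It proposes further layers as a way to reduce the cache size again.

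We ask how far this reduction can go. The answer depends on the information used to select the cached objects.

A DistCache node selects the hottest objects of its partition without regard to the individual servers that store them. We call such a policy *server-blind*. For growing cluster size, we show that no server-blind hierarchy improves on the worst-case size of a single cache, even in the leading constant. The main theorem of [4] concerns the load on the cache nodes and is unaffected. The memory saving, however, cannot be had while keeping every storage server within its capacity.

A policy that looks at the servers does much better. It can cache the hottest objects of each overloaded server until that server's load fits. We show that this takes a linear number of objects, and we find the exact worst-case constant at every utilization below one. The difficulty is to show that no mixture of query rates is worse than the worst uniform workload. We prove this through a sharp inequality for a knapsack filled by a Poisson process.

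The paper has three results, all for workloads chosen independently of the hash functions.

- Server-blind caching needs $(\gamma(\rho)+o(1))\,n\ln n$ objects in the worst case when $l\to\infty$, for any number of layers (Theorem 1, §3).
- The optimal worst-case cache size is $(\kappa(\rho)+o(1))\,n$ (Theorem 2, §3). To our knowledge, the best bound previously proved for unreplicated storage was $O(n\log n)$.
- Under throughput assumptions of the kind made in [4], a two-layer system attains this size up to lower-order terms in $l$. It keeps one copy of each cached object and at most one object in each upper-layer node (Theorem 3, §4).

## 2 Background and Motivation

### 2.1 The $n\log n$ Rule

Once the $K$ hottest objects are cached, no remaining object carries more than a $1/K$ fraction of the queries. A server's load is then a sum of many small independent terms, and it exceeds the server's capacity with probability $e^{-\Omega(K/n)}$. A union bound over the servers requires $K$ to be of order $n\log n$. The logarithm is the cost of protecting every server without knowing which ones need protection.

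### 2.2 The Layered Cache Size

DistCache applies the rule twice. Each lower-layer node caches $O(l\log l)$ objects to balance its own $l$ servers. The upper layer caches $O(m\log m)$ objects to balance the $m$ clusters [4, §3.1]. With $n=ml$, the total is $o(n\log n)$ exactly when $l\to\infty$ and $l=m^{o(1)}$.

**The gap.** The first application gives each cluster a failure probability that is polynomially small in $l$. When $l=m^{o(1)}$, this is too weak for a union bound over the clusters. The upper layer cannot repair these failures, because a cluster with one overloaded server can have an ordinary total load.

**Challenge.** We must decide whether a better server-blind policy or more layers can close this gap. We must also find the smallest cache that works when the policy is unrestricted.

## 3 The Optimal Cache Size

### 3.1 Key Idea

**Trimming.** At each server, cache the hottest remaining object until the load is below capacity. For given rates and hash values, this plainly uses the fewest objects possible. The question is how large that number can be.

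**The hardest workloads.** Normalize a server's throughput to 1, and give every object the rate $1/j$. A server receives about $\mathrm{Poi}(j\rho)$ objects and can keep $j-1$ of them. This gives the $j$-th term in the definition of $\kappa$.

To show that nothing is worse, we write the law of a server's objects as a mixture of simpler laws. In each of them, the objects arrive in a fixed order and only their number is random. We then show that the worst fixed order repeats a single rate $1/j$.

### 3.2 Analysis

**System model.** There are $n=ml$ servers of throughput 1, arranged in $m$ clusters of $l$. Fix a utilization $\rho\in(0,1)$. A *workload* is a finite set of objects with read rates $r_i>0$ and total rate $R\le\rho n$. The number of objects is unrestricted.

After the workload is fixed, object $i$ is stored in cluster $h_1(i)\in[m]$ at position $h_2(i)\in[l]$. All hash values are independent and uniform.

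A *policy* may know the rates. It chooses a set of objects to cache, and the cache absorbs all queries to them. The *cache size* is the number of distinct objects in this set. A lower bound on the cache size therefore bounds the total memory of any number of layers.

The *load* of a server is the total rate of its uncached objects. A node is *overloaded* if its load is at least its throughput. With Poisson queries and exponential service, this is the condition for its queue to have no stationary distribution.

A policy is *server-blind* if its choice does not depend on $h_2$. It may depend on the rates, on $h_1$, and on any further independent hash functions or random bits. The selection rule of DistCache is server-blind.

**Goal.** We want the smallest cache size such that, for every workload, no server is overloaded with high probability. Here "with high probability" means with probability tending to 1 as $n\to\infty$. Define
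$$I(y)=y-1-\ln y,\qquad \gamma(\rho)=\max_{0<y<\rho}\frac{\rho-y}{I(y)},$$
$$\kappa_j(\rho)=\mathbb E\,(\mathrm{Poi}(j\rho)-j+1)^+,\qquad \kappa(\rho)=\max_{j=1,2,\dots}\kappa_j(\rho).$$

**Step 1: server-blind policies.** The first theorem settles the question raised in §2.2. It is proved in §A.2.

**Theorem 1.** *Fix $\rho,\delta\in(0,1)$.*

*(a) Suppose $l\to\infty$, with $m\ge1$ arbitrary. There is a workload, with equal rates of order $1/\log n$, on which every server-blind policy of size at most $(1-\delta)\gamma(\rho)\,n\ln n$ leaves some server overloaded with probability $1-\exp(-n^{\Omega(1)})$.*

*(b) For every workload, caching the $\lceil(1+\delta)\gamma(\rho)\,n\ln n\rceil$ hottest objects leaves no server overloaded with probability at least $1-n^{-\delta}$.*

Part (a) holds for every fixed $\rho>0$. Hence, when $l\to\infty$ and $l=m^{o(1)}$, the cache size proposed in [4] cannot guarantee any constant fraction of the storage throughput without overloading a server.

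**Step 2: from Poisson processes to chains.** For a finite multiset $M$ of positive weights, the *excess* $\mathrm{ex}(M)$ is the least number of elements whose removal leaves total weight below 1. Removing the heaviest elements is optimal, and $\mathrm{ex}$ is monotone under inclusion. If $M_v$ is the multiset of rates at server $v$, then the smallest cache that avoids overload has size
$$K^*=\sum_v \mathrm{ex}(M_v).$$

A *Poisson multiset* contains, independently, $\mathrm{Poi}(\lambda_i)$ copies of each of finitely many weights $w_i$. Its *mass* is $\sum_i\lambda_iw_i$. Each $M_v$ can be coupled to lie inside a Poisson multiset of mass at most $\rho n/(n-1)$.

**Definition 1.** A *chain* is an infinite sequence $(w_1,w_2,\dots)$ with values in a finite set of positive reals. Let $E_1,E_2,\dots$ be independent exponential variables of mean 1. The *sample of the chain with budget $x$* is the multiset $\{w_1,\dots,w_N\}$, where $N\ge0$ is the largest integer with $\sum_{i\le N}w_iE_i\le x$.

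**Lemma 1.** *A Poisson multiset of mass $x>0$ has the same law as the sample with budget $x$ of a suitable random chain, chosen independently of the $E_i$.*

*Proof sketch.* A constant chain yields a Poisson number of copies of one weight. Two chains can be interleaved at random so that one sample with the combined budget has the law of two independent samples. The full proof is in §A.3.

**Step 3: the worst chain.**

**Lemma 2.** *For every chain and every $\rho\in(0,1)$, the sample with budget $\rho$ has expected excess at most $\kappa(\rho)$.*

*Proof sketch.* Feed the chain into a knapsack that evicts its heaviest item on overflow. The expected number of evictions is bounded by an integral along the successive states of the knapsack. The integrands of any two states cross at most once, in a direction that lets us replace the whole sequence by a single state. Convexity then makes all weights in that state equal to some $1/j$. The full proof is in §A.4.

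Together, the two lemmas show that the largest expected excess of a Poisson multiset of mass $\rho$ is exactly $\kappa(\rho)$.

**Step 4: main theorem.** Adding a concentration argument (§A.5) gives the optimal cache size.

**Theorem 2.** *Fix $\rho\in(0,1)$ and $\delta>0$, and let $n>1/(1-\rho)$.*

*(a) For every workload, $\mathbb E K^*\le n\,\kappa\!\left(\frac{\rho n}{n-1}\right)$. Moreover, $K^*\le(\kappa(\rho)+\delta)n$ with probability $1-O(1/n)$.*

*(b) There is a workload, with equal rates of at most 1, for which $K^*\ge(\kappa(\rho)-\delta)n$ with probability $1-O(1/n)$.*

*The implied constants depend only on $\rho$ and $\delta$.*

The constant has a simple form over most of the range (§A.6).

**Proposition 1.** *For $\rho\in(0,1)$, we have $\kappa(\rho)=\rho$ if and only if $\rho\le\rho_0$, where $\rho_0=0.7968\ldots$ is the positive root of $\rho=1-e^{-2\rho}$.*

*Interpretation.* A workload can contain $\rho n$ objects that each saturate a server, and all of these must be cached. Up to 79.6% utilization, this obvious lower bound is asymptotically exact for the worst case. Above $\rho_0$, collisions between lighter objects are more expensive.

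### 3.3 Remarks

- **Numerical values.** The table evaluates the two constants. As a finite example, take the 1024 servers evaluated in [4] and $\rho=0.75$. Theorem 2(a) gives an expected cache size below 769 for every workload.

| $\rho$ | 0.5 | 0.75 | 0.8 | 0.9 |
|---|---|---|---|---|
| $\gamma(\rho)$, coefficient of $n\ln n$ | 0.40 | 1.36 | 1.86 | 4.3 |
| $\kappa(\rho)$, coefficient of $n$ | 0.5 | 0.75 | 0.802 | 1.25 |

- **Limited telemetry.** Theorem 1(a) still holds if the policy receives $n^{o(1)}$ bits of arbitrary information about $h_2$. Each possible message defines a server-blind policy, and we take a union bound over the messages.

- **Caches that change over time.** Suppose object $i$ is cached for a fraction $x_i$ of the time and has miss rate $r_i(1-x_i)$, where $\sum_i x_i\le K$. At most $2K$ objects have $x_i>1/2$. If no server is overloaded, then caching these objects permanently avoids overload when all rates are halved. So Theorem 2(b) extends to such caches with the constant $\kappa(\rho/2)/2$. Theorem 1(a) extends with the constant $\gamma(\rho/2)/2$, provided the $x_i$ do not depend on $h_2$. We claim exact constants only for fixed contents.

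## 4 Optimal Size in a Two-Layer Cache

Theorem 2 counts objects but does not place them in cache nodes. Some clusters have too many trimmed objects, or too many queries to them, for a single node. We now show that one slot per upper-layer node solves both problems.

**Architecture.** As in [4], each layer has $m$ nodes of throughput $\widetilde T$. Object $i$ may be cached at lower node $h_1(i)$ or at upper node $h_0(i)$, where $h_0$ is a further independent uniform hash function. A query tries the upper node, the lower node and the server in that order. As in the analysis of [4], a node's load counts the queries it answers.

**Cache allocation.** Fix a quota $L$.

1. Select the objects to cache by trimming.
2. In each cluster, mark the hottest selected objects as *movable*, one at a time. Stop when at most $L$ selected objects are unmarked and their total rate is below $\widetilde T/2$. Store the unmarked selected objects at the lower node.
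3. Regard each movable object as an edge between its two nodes. Assign each edge to an endpoint so that no node receives two, as in cuckoo hashing [5].

**Theorem 3.** *Fix $\rho\in(0,1)$. There is a quota $L=\kappa(\rho)\,l+O(\sqrt l\log 2l)$ with the following property. For every workload with*
$$R\le\min\{\rho n,\ m\widetilde T/8\}\qquad\text{and}\qquad \max_i r_i\le\widetilde T/2,$$
*the allocation succeeds with probability $1-O(m^{-1/3})$. When it succeeds, no server or cache node is overloaded and each cached object has one copy. Each upper node holds at most one object, and each lower node holds at most $L+1$. The implied constants depend only on $\rho$.*

*Proof sketch.* The number of movable objects in a cluster has a small second factorial moment. The graph in step 3 is therefore subcritical, and each of its components has at most one cycle. The full proof is in §A.7.

**Optimality.** If $\widetilde T\ge\max\{2,8\rho l\}$, the workload of Theorem 2(b) meets the hypotheses. With one object per upper node, the lower nodes then need $(\kappa(\rho)-o(1))\,l-1$ slots each. So the leading term of $L$ is optimal.

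**Cost.** DistCache allots $O(l\log l)$ objects per lower node and $O(\log m)$ per upper node, and it keeps two copies of the hottest objects. Our allocation needs less memory and no second copies. In return, it needs the rates and must be recomputed when they change, whereas the query routing of DistCache adapts online.

## 5 Related Work

**Caching for load balancing.** The closest results are the $O(n\log n)$ bound of Fan et al. [1] and the layered estimate of Liu et al. [4]. Theorem 1(b) is the bound of [1] with its sharp constant, by a standard Chernoff argument. Chu et al. [6] obtain a size of $O(n\log\log n/\log d)$ when the storage keeps $d\ge2$ replicas of every object. Our linear bound needs no replication.

Saino et al. [7] model load imbalance in sharded systems, and CoT [8] resizes front-end caches according to the measured imbalance. Relieving a busy server of its hottest keys is a familiar heuristic (see, e.g., [9]). What we add is its exact worst-case cost.

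**Extremal problems for random sums.** The inequality of Bruss and Robertson [10] bounds from above the expected number of random items that fit in a knapsack. We need an upper bound on the number that do not fit.

The idea of comparing a product law with laws supported on chains, with probabilities given by weighted sums of exponentials, comes from the work of Vlassis and Thomas on Gaffke's conjecture [11]. Lemma 1 is a Poisson form of that idea, and we prove it directly. The optimization over chains in Lemma 2 appears to be new. It uses a monotonicity theorem of Efron [12].

**Hashing.** Step 3 of the allocation is the placement rule of Pagh and Rodler [5]. The count of components with two cycles in §A.7 is a standard random-graph argument, adapted here to prescribed degrees on one side.

## 6 Conclusion

For fixed cache contents and workloads independent of the hash functions, we have determined the worst-case cache size at every fixed utilization below one. With growing clusters, server-blind selection needs $(\gamma(\rho)+o(1))\,n\ln n$ objects, and layering does not reduce this. Selecting objects per server needs $(\kappa(\rho)+o(1))\,n$. The exact constants for caches that change over time remain open.

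## References

[1] B. Fan, H. Lim, D. G. Andersen, and M. Kaminsky, "Small cache, big effect: Provable load balancing for randomly partitioned cluster services," in *ACM SoCC*, 2011.

[2] X. Li, R. Sethi, M. Kaminsky, D. G. Andersen, and M. J. Freedman, "Be fast, cheap and in control with SwitchKV," in *USENIX NSDI*, 2016.

[3] X. Jin et al., "NetCache: Balancing key-value stores with fast in-network caching," in *ACM SOSP*, 2017.

[4] Z. Liu, Z. Bai, Z. Liu, X. Li, C. Kim, V. Braverman, X. Jin, and I. Stoica, "DistCache: Provable load balancing for large-scale storage systems with distributed caching," in *USENIX FAST*, 2019. arXiv:1901.08200.

[5] R. Pagh and F. F. Rodler, "Cuckoo hashing," *J. Algorithms*, vol. 51, 2004.

[6] W. Chu, X. Guan, J. C. S. Lui, Z. Cai, and X. Shi, "Secure cache provision: Provable DDoS prevention for randomly partitioned services with replication," in *IEEE ICDCS Workshops*, 2013.

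[7] L. Saino, I. Psaras, E. Leonardi, and G. Pavlou, "Load imbalance and caching performance of sharded systems," *IEEE/ACM Trans. Networking*, 2020.

[8] V. Zakhary, L. Lim, D. Agrawal, and A. El Abbadi, "CoT: Decentralized elastic caches for cloud environments," arXiv:2006.08067, 2020.

[9] Y.-J. Hong and M. Thottethodi, "Understanding and mitigating the impact of load imbalance in the memory caching tier," in *ACM SoCC*, 2013.

[10] F. T. Bruss and J. B. Robertson, "'Wald's lemma' for sums of order statistics of i.i.d. random variables," *Adv. Appl. Probab.*, vol. 23, 1991.

[11] N. Vlassis and P. S. Thomas, "An exact distribution-free test for means of nonnegative random variables," preprint, 2026. Cited from memory; no result from it is used.

[12] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, 1965.

[13] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, vol. 13, 1998.

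## A Analysis of the Cache Size

### A.1 Notation and tools

We use two published results.

**Negative association [13].** Throw balls independently into bins, each ball with its own distribution. Let $F_1,\dots,F_k$ be nonnegative functions of the contents of disjoint groups of bins. If all are nondecreasing, or all are nonincreasing, then $\mathbb E\prod_i F_i\le\prod_i\mathbb EF_i$. In particular, $\mathrm{Var}\sum_i F_i\le\sum_i\mathrm{Var}\,F_i$.

**Efron's theorem [12].** If $X_1,\dots,X_k$ are independent with log-concave densities, then $\mathbb E[X_i\mid X_1+\dots+X_k=z]$ is nondecreasing in $z$.

**Sums of exponentials.** For a chain $(w_i)$, let $Z_a=\sum_{i\le a}w_iE_i$. For $a\ge1$, let $f_a$ be the density of $Z_a$, and put $f_0=0$ on $(0,\infty)$. For $a\ge1$, the density $f_a$ is positive on $(0,\infty)$ and log-concave, being a convolution of exponential densities.

Conditioning on $Z_a$ gives, for $a\ge0$ and $z>0$,
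$$\Pr[Z_a\le z<Z_{a+1}]=w_{a+1}f_{a+1}(z),\tag{1}$$
$$w_{a+1}f_{a+1}'(z)=f_a(z)-f_{a+1}(z),\qquad w_{a+1}f_{a+1}(0+)=\mathbf 1[a=0].\tag{2}$$
For $a\ge1$, log-concavity also shows that
$$\frac{f_{a+1}(z)}{f_a(z)}=\mathbb E\,\frac{f_a(z-w_{a+1}E_{a+1})}{f_a(z)}\quad\text{is nondecreasing in }z.\tag{3}$$

**The function $\kappa$.** Let $\Gamma_a=E_1+\dots+E_a$. Counting the points of a unit-rate Poisson process between its $(j-1)$-st point and time $j\rho$ gives
$$\kappa_j(\rho)=\mathbb E\,(j\rho-\Gamma_{j-1})^+.\tag{4}$$
So each $\kappa_j$ is convex and nondecreasing, and $\kappa_j(0)=0$. For $\rho<1$, a Chernoff bound gives $\kappa_j(\rho)\to0$ as $j\to\infty$. The maximum defining $\kappa$ is therefore attained. The function $\kappa$ is nondecreasing, convex, and locally Lipschitz on $(0,1)$.

### A.2 Server-blind policies (proof of Theorem 1)

**Lower bound.** Let $y\in(0,\rho)$ attain the maximum defining $\gamma(\rho)$, and put
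$$s=\lceil(1-\delta/2)\ln n/I(y)\rceil .$$
The workload has $\lfloor\rho ns\rfloor$ objects of rate $1/s$. A server is overloaded when it holds at least $s$ uncached objects. For large $n$, the cache holds at most $(\rho-y)ns-1$ objects, so at least $yns$ objects are uncached.

Condition on everything except $h_2$. This fixes the set of uncached objects in each cluster, and their positions remain independent and uniform. If some cluster has at least $sl$ of them, then one of its servers is overloaded. Assume that no cluster does.

Choose a constant $\eta\in(0,y)$ so small that $y'=y-\eta$ satisfies $(1-\delta/2)I(y')\le(1-\delta/3)I(y)$. At least $\eta m$ clusters contain at least $u=\lceil y'sl\rceil$ uncached objects. Otherwise the total would be less than $y'slm+\eta m\cdot sl=yns$.

A server in such a cluster is overloaded with probability at least
$$\Pr[\mathrm{Bin}(u,1/l)=s]\ \ge\ \frac{((y'-1/l)s)^s}{s!}\,e^{-u/(l-1)}=e^{-s(I(y')+o(1))}\ \ge\ n^{-1+\delta/4}.$$
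Here we used Stirling's formula and $l,s\to\infty$. There are at least $\eta n$ such servers. By negative association, the probability that none is overloaded is at most $\exp(-\eta n^{\delta/4})$.

**Upper bound.** Let $K$ be the stated size, and assume that there are more than $K$ objects. Let $w$ be the rate of the $K$-th hottest object, and let $yn$ now denote the total uncached rate. Then $0<y\le\rho-Kw/n$.

Every uncached rate is at most $w$. By convexity, the load $W$ of a fixed server satisfies
$$\mathbb Ee^{\theta W/w}\le\exp\big((y/w)(e^\theta-1)\big)\qquad(\theta\ge0).$$
Taking $e^\theta=1/y$ gives
$$\Pr[W\ge1]\le e^{-I(y)/w}\le\exp\Big(-\frac Kn\cdot\frac{I(y)}{\rho-y}\Big)\le e^{-K/(n\gamma(\rho))}\le n^{-1-\delta}.$$
A union bound over the servers finishes the proof. ∎

### A.3 Poisson multisets are mixtures of chain samples (proof of Lemma 1)

The sample of the constant chain $(w,w,\dots)$ with budget $\lambda w$ consists of $\mathrm{Poi}(\lambda)$ copies of $w$. Lemma 1 therefore follows from the next lemma by adding the distinct weights one at a time, conditioning each time on the chain built so far.

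**Lemma 3.** *Take independent samples of a chain $(v_a)$ with budget $x>0$ and a chain $(w_b)$ with budget $y>0$. Their union has the law of the sample with budget $z=x+y$ of a random interleaving of the two chains, chosen independently of the exponential variables.*

*Proof.* Let $f_a$ and $g_b$ be the densities of §A.1 for the two chains. For $a,b\ge1$, put
$$p_{a,b}=\int_0^z f_a(z-t)g_b(t)\,dt,\qquad q_{a,b}=\int_0^y f_a(z-t)g_b(t)\,dt.$$
Also put $p_{a,0}=q_{a,0}=f_a(z)$, $p_{0,b}=g_b(z)$ and $q_{0,b}=0$. Let $A_{a,b}=q_{a,b}/p_{a,b}$, so that $A_{a,0}=1$ and $A_{0,b}=0$.

For $a,b\ge1$, the number $A_{a,b}$ is the probability of $(0,y)$ under the density proportional to $f_a(z-t)g_b(t)$ on $(0,z)$. By (3), raising $a$ multiplies this density by a nonincreasing function of $t$, and raising $b$ multiplies it by a nondecreasing one. Hence $A_{a,b}$ is nondecreasing in $a$ and nonincreasing in $b$.

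*The interleaving.* Draw one uniform variable $U\in(0,1)$ and start at $(0,0)$. At position $(a,b)$, if $U<A_{a+1,b+1}$, append $w_{b+1}$ and move to $(a,b+1)$. Otherwise append $v_{a+1}$ and move to $(a+1,b)$.

By monotonicity and induction, every visited position satisfies
$$A_{a,b+1}\le U<A_{a+1,b}.$$
For fixed $a+b$, these intervals partition $[0,1)$. So $(a,b)$ is visited exactly when $U$ lies in its interval. The threshold $A_{a+1,b+1}$ lies between the two endpoints.

*The law of the sample.* Write $v=v_{a+1}$ and $w=w_{b+1}$. By (1), the sample of the interleaved chain stops at $(a,b)$ with probability
$$\begin{aligned}P&=(A_{a+1,b}-A_{a+1,b+1})\,v\,p_{a+1,b}+(A_{a+1,b+1}-A_{a,b+1})\,w\,p_{a,b+1}\\&=v\,q_{a+1,b}-w\,q_{a,b+1}+A_{a+1,b+1}\,(w\,p_{a,b+1}-v\,p_{a+1,b}).\end{aligned}$$

Let $\phi(t)=vw\,f_{a+1}(z-t)\,g_{b+1}(t)$. By (2),
$$\phi'(t)=v f_{a+1}(z-t)g_b(t)-w f_a(z-t)g_{b+1}(t)+(w-v)f_{a+1}(z-t)g_{b+1}(t).$$
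The boundary values are $\phi(0+)=v\,p_{a+1,0}\mathbf 1[b=0]$ and $\phi(z-)=w\,p_{0,b+1}\mathbf 1[a=0]$. Integrating over $(0,z)$ and over $(0,y)$ therefore gives, for all $a,b\ge0$,
$$0=v\,p_{a+1,b}-w\,p_{a,b+1}+(w-v)\,p_{a+1,b+1},$$
$$\phi(y)=v\,q_{a+1,b}-w\,q_{a,b+1}+(w-v)\,q_{a+1,b+1}.$$

The first identity turns the last term of $P$ into $(w-v)q_{a+1,b+1}$. The second then gives
$$P=\phi(y)=v f_{a+1}(x)\cdot w\,g_{b+1}(y).$$
By (1), this is the probability that the two independent samples have lengths $a$ and $b$. ∎

### A.4 The worst chain is constant (proof of Lemma 2)

For a multiset $M$, let $Z_M$ be a sum of independent exponential variables whose means are the elements of $M$. Let $F_M$ be its distribution function, and let $p_M$ be its density when $M\ne\emptyset$. We set $Z_\emptyset=0$.

**Step 1. A knapsack with evictions.** Insert $w_1,w_2,\dots$ into a knapsack in order. Whenever the total weight is at least 1, evict a heaviest item, which may be the new one. One eviction restores a total below 1. The excess of any prefix of the chain is at most the number of evictions it causes.

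The weights are bounded below, so there are infinitely many evictions. Let $v_t$ be the weight removed by the $t$-th eviction, and let $Q_t$ be the contents just after it. Put $c_t=\min(v_1,\dots,v_t)$. We claim that
$$\text{every item of }Q_t\text{ weighs at most }c_t,\qquad\text{and}\qquad c_t+\sum_{w\in Q_t}w\ge1.\tag{5}$$

We check that these properties hold at all times from the first eviction on, for the current contents and the least weight $c$ evicted so far. Just after any eviction, they hold with the evicted weight in place of $c$. This covers the first eviction, and there are three cases for a later insertion.

- If nothing is evicted, the new item is lighter than the free space, which is at most $c$. Both properties persist.
- If the new item is evicted, the contents are unchanged. The properties hold for the old $c$ and for the evicted weight, so they hold for the smaller of the two.
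- If an old item is evicted, its weight is at most $c$ and becomes the new $c$.

This proves (5).

**Step 2. An integral bound.** The items inserted up to the $t$-th eviction are $v_1,\dots,v_t$ and those of $Q_t$. Let $Y_t=\sum_{i\le t}c_iE_i$, independent of $Z_{Q_t}$. Since $v_i\ge c_i$, the sample reaches the $t$-th eviction with probability at most $\Pr[Y_t+Z_{Q_t}\le\rho]$.

Let $\tau(y)$ be the index $t$ with $Y_{t-1}\le y<Y_t$. By (1), the density of $Y_t$ at $y$ is $\Pr[\tau(y)=t]/c_t$. With $u_t=F_{Q_t}/c_t$, the expected excess is therefore at most
$$\sum_{t\ge1}\int_0^\rho\frac{\Pr[\tau(y)=t]}{c_t}\,F_{Q_t}(\rho-y)\,dy\ =\ \mathbb E\int_0^\rho u_{\tau(\rho-z)}(z)\,dz.\tag{6}$$

**Step 3. Any two states cross at most once.** Call a function $D$ on $(0,\infty)$ *upcrossing* if, for some $z_0\in[0,\infty]$, we have $D\le0$ on $(0,z_0)$ and $D\ge0$ on $(z_0,\infty)$.

**Lemma 4.** *If $t<t'$, then $u_{t'}-u_t$ is upcrossing.*

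*Proof.* Write $Q_t=B\uplus A$ and $Q_{t'}=B\uplus X$, where $B$ consists of the items present at both times. Let $c=c_{t'}$ and $\sigma=c_{t'}/c_t\in(0,1]$. The items of $A$ have been evicted by the $t'$-th eviction, so each weighs at least $c$. By (5), each item of $X$ weighs at most $c$. We must show that $F_{B\uplus X}-\sigma F_{B\uplus A}$ is upcrossing.

First consider $D=F_X-\sigma F_A$. If $X$ is empty, then $D\ge0$. If $A$ is empty, then $D$ is nondecreasing. So assume that both are nonempty.

For $M=\{w_1,\dots,w_k\}$, the density $p_M(z)$ is a constant multiple of
$$z^{k-1}\int\exp\Big(-z\sum_i \xi_i/w_i\Big)\,d\xi ,$$
where $\xi$ ranges over the probability simplex. Put $\mu_i(z)=\mathbb E[w_iE_i\mid Z_M=z]$, so that $\sum_i\mu_i(z)=z$. Differentiation gives
$$z\,(\ln p_M)'(z)+\frac zc=k-1-\sum_i\Big(\frac1{w_i}-\frac1c\Big)\mu_i(z).$$

Each $\mu_i$ is nondecreasing by Efron's theorem. So the right side is nonincreasing for $M=X$ and nondecreasing for $M=A$. Subtracting, $z\,(\ln(p_X/p_A))'(z)$ is nonincreasing. Hence $p_X/p_A$ is unimodal, and the set where $D'=p_X-\sigma p_A\ge0$ is an interval.

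Thus $D$ falls, then rises, then falls, where some of these stretches may be empty. It starts at $0$, so $D\le0$ on the first stretch. It tends to $1-\sigma\ge0$, so $D\ge0$ on the last. It is monotone in between, so it is upcrossing.

Finally, adding a common item of weight $w$ to both multisets replaces $D(z)$ by
$$\frac{e^{-z/w}}w\int_0^z e^{s/w}D(s)\,ds.$$
If $D$ is upcrossing, the integral starts at $0$, falls, and then rises. So the new function is upcrossing as well. We add the items of $B$ one at a time. ∎

**Step 4. Reduction to one state.** Fix a realization of $\tau$. The index $\tau(\rho-z)$ is a nonincreasing step function of $z$, with finitely many pieces almost surely.

Consider two adjacent pieces, with index $t'$ on $(a,x)$ and index $t<t'$ on $(x,b)$. As a function of $x$, the quantity $\int_a^x u_{t'}+\int_x^b u_t$ has derivative $u_{t'}-u_t$. By Lemma 4, it is largest at $x=a$ or at $x=b$. Moving $x$ there removes one piece, keeps the index nonincreasing, and does not decrease the integral.

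Repeating this leaves a single piece. So (6) is at most $\sup_t\int_0^\rho u_t(z)\,dz$.

**Step 5. Reduction to equal weights.** Fix $t$, and write $Q_t=\{c_tb_1,\dots,c_tb_k\}$. By (5), each $b_i$ lies in $(0,1]$ and $1/c_t\le1+\sum_i b_i$. Therefore
$$\int_0^\rho u_t(z)\,dz=\mathbb E\Big(\frac\rho{c_t}-\sum_ib_iE_i\Big)^+\le\mathbb E\Big(\rho+\sum_ib_i(\rho-E_i)\Big)^+.$$
The right side is convex in $(b_i)\in[0,1]^k$, so it is largest at a vertex of the cube. At a vertex with $j-1$ ones, it equals $\mathbb E(j\rho-\Gamma_{j-1})^+$. By (4), this is $\kappa_j(\rho)\le\kappa(\rho)$, which proves Lemma 2. ∎

### A.5 From one server to the whole system (proof of Theorem 2)

**Lemma 5.** *If $M$ is a Poisson multiset of mass at most $\beta\in(0,1)$, then $\Pr[\mathrm{ex}(M)>t]\le\beta^t$ for every integer $t\ge0$.*

*Proof.* We may assume that the mass is positive. List the weights $w_i$ in decreasing order. Let $w(u)$ be the right-continuous step function that takes the value $w_i$ on consecutive intervals of length $\lambda_i$ and is zero afterwards. Then $\int_0^\infty w\le\beta$. If $u_1<u_2<\cdots$ are the points of a unit-rate Poisson process $N(\cdot)$, the nonzero values $w(u_i)$ have the law of $M$.

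The process $\beta^{-(N(u)-u/\beta)}$ is a nonnegative supermartingale, because $1-\beta+\ln\beta\le0$. By the maximal inequality, with probability at least $1-\beta^t$ we have $N(u)\le t+u/\beta$ for all $u$.

On that event, $u_{t+i}\ge\beta i$ for all $i\ge1$. Removing the $t$ heaviest items then leaves weight at most
$$\sum_{i\ge1}w(\beta i)<\frac1\beta\int_0^\infty w\le1.$$
The first inequality compares $w(\beta i)$ with the mean of $w$ over $(\beta(i-1),\beta i]$. It is strict for the first $i$ with $w(\beta i)=0$. ∎

**Upper bound.** Let $\rho'=\rho n/(n-1)<1$. An object lands on server $v$ with probability $1/n\le1-e^{-1/(n-1)}$. So $M_v$ can be coupled to lie inside a multiset that contains $\mathrm{Poi}(1/(n-1))$ copies of each object, independently. This is a Poisson multiset of mass at most $\rho'$. Lemmas 1, 2 and 5 give
$$\mathbb E\,\mathrm{ex}(M_v)\le\kappa(\rho')=\kappa(\rho)+O(1/n),\qquad\Pr[\mathrm{ex}(M_v)>t]\le(\rho')^t.\tag{7}$$
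Summing over $v$ bounds $\mathbb EK^*$. Negative association and the tail bound give $\mathrm{Var}\,K^*=O(n)$. Chebyshev's inequality then proves (a).

**Lower bound.** Let $j$ attain the maximum defining $\kappa(\rho)$, and take $\lfloor j\rho n\rfloor$ objects of rate $1/j$. Then $\mathrm{ex}(M_v)=(|M_v|-j+1)^+$. The binomial variable $|M_v|$ converges in law to $\mathrm{Poi}(j\rho)$ and has bounded second moment. Hence $\mathbb EK^*/n\to\kappa(\rho)$, and the same variance bound proves (b). ∎

### A.6 When the obvious bound is exact (proof of Proposition 1)

Direct calculation gives
$$\kappa_1=\rho,\qquad\kappa_2=2\rho-1+e^{-2\rho},\qquad\kappa_3=3\rho-2+(2+3\rho)e^{-3\rho}.$$
So $\kappa_2(\rho)>\rho$ exactly when $\rho>\rho_0$. Each ratio $\kappa_j(\rho)/\rho$ is nondecreasing by convexity. It therefore suffices to show that $\kappa_j(\rho_0)\le\rho_0$ for $j\ge3$. Since $\rho_0<0.8$ and $\kappa_3(0.8)=0.7991\ldots<0.8$, we have $\kappa_3(\rho_0)<\rho_0$.

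Now set $\rho=\rho_0$. For $j\ge2$, the variable $\Gamma_{j-1}/j$ has mean $1-1/j$ and density proportional to $z^{-2}e^{-jI(z)}$. By (4), $\kappa_j-\rho$ is a positive multiple of
$$G(j)=\int_0^\infty\big[(\rho-z)^+-\rho(1-z)\big]z^{-2}e^{-jI(z)}\,dz.$$
In particular, $G(2)=0$ and $G(3)<0$.

Substitute $t=I(z)$, and let $z_-<1<z_+$ be the two solutions. Then $G(j)=\int_0^\infty\omega(t)e^{-jt}\,dt$, where
$$\omega(t)=\frac\rho{z_+}-\min\Big\{\frac{1-\rho}{1-z_-},\ \frac\rho{z_-}\Big\}.$$
Thus $\omega(t)>0$ exactly when $(1-z_-)/z_+>(1-\rho)/\rho$.

The quantity $y=z_+-z_-=\ln(z_+/z_-)$ increases from $0$ to $\infty$ with $t$, and
$$\frac{1-z_-}{z_+}=\frac{1-e^{-y}}y-e^{-y}=\frac1y\int_0^y se^{-s}\,ds.$$
This running average of a unimodal function is unimodal, and it tends to $0$ at both ends. So $\{\omega>0\}$ is an interval $(t_1,t_2)$ with $0<t_1<t_2<\infty$. It is nonempty because $G(2)=0$ and $\omega<0$ near $0$.

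For $j>3$, choose $a,b$ so that $\psi(t)=1-ae^t-be^{-(j-3)t}$ vanishes at $t_1$ and $t_2$. Both coefficients are positive, since one exponential increases and the other decreases. Then $\psi$ is concave, so $\omega\psi\ge0$ everywhere. Integrating against $e^{-3t}$ gives
$$bG(j)\le G(3)-aG(2)<0.\qquad∎$$

### A.7 The two-layer allocation (proof of Theorem 3)

Suppose step 3 of the allocation succeeds. An upper node then holds at most one object, of rate at most $\widetilde T/2$. A lower node holds at most $L+1$ objects, of total rate below $\widetilde T$. No server is overloaded, by trimming.

Step 3 succeeds whenever no component of the graph has more edges than vertices. In a tree, direct the edges away from a root. In a component with one cycle, direct the cycle consistently and all other edges away from it. Then assign each edge to its head.

It remains to bound the probability that some component has more edges than vertices. We may assume that $m$ is large in terms of $\rho$.

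**Step 1. Few objects are movable.** For cluster $c$, let $X_c=\sum_{v\in c}\mathrm{ex}(M_v)$ be its number of selected objects, and let $H_c=(X_c-L)^+$. Let $N_c$ be the excess of the multiset of weights $2r_i/\widetilde T$, taken over all objects of the cluster. By monotonicity of the excess, the number $d_c$ of movable objects is at most $D_c=\max\{N_c,H_c\}$.

As in §A.5, the multiset defining $N_c$ lies inside a Poisson multiset of mass $2R/(\widetilde T(m-1))\le0.26$. Lemma 5 gives $\mathbb EN_c^4=O(1)$ and
$$\mathbb E\,N_c(N_c-1)=\sum_{t\ge0}2t\Pr[N_c>t]\le\frac{2\cdot0.26}{0.74^2}<0.95.$$

By the tail bound in (7), there are constants $\theta_0,a>0$, depending only on $\rho$, such that
$$\mathbb E\exp\big(\theta(\mathrm{ex}(M_v)-\mathbb E\,\mathrm{ex}(M_v))\big)\le e^{a\theta^2}\qquad(0\le\theta\le\theta_0).$$
Take $\theta=\theta_0/\sqrt l$. Negative association gives $\mathbb Ee^{\theta(X_c-\mathbb EX_c)}\le e^{a\theta_0^2}$.

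Set $L=\lceil l\kappa(\rho')+C\sqrt l\ln2l\,\rceil$. By (7), this quota has the stated form, and $L-\mathbb EX_c\ge C\sqrt l\ln 2l$. Since $(x^+)^4\le24\,\theta^{-4}e^{\theta x}$,
$$\mathbb EH_c^4\le24\,\theta_0^{-4}e^{a\theta_0^2}\,l^2\,(2l)^{-C\theta_0}\le0.01$$
for a sufficiently large constant $C=C(\rho)$.

Hence $\mathbb E\,D_c(D_c-1)\le0.96$ and $\mathbb ED_c^4=O(1)$. Each $D_c$ is a nondecreasing function of the contents of its own cluster, so negative association gives $\mathrm{Var}\sum_cD_c(D_c-1)=O(m)$. By the inequalities of Chebyshev and Markov, with probability $1-O(m^{-1/3})$,
$$\sum_cd_c(d_c-1)\le0.98\,m\qquad\text{and}\qquad\max_cd_c\le\Delta:=m^{1/3}.\tag{8}$$

**Step 2. No component has two cycles.** Condition on values of $h_1$ and $h_2$ that satisfy (8). The movable objects do not depend on $h_0$, so the upper endpoints of their edges are independent and uniform.

A component with more edges than vertices contains either three internally disjoint paths between two vertices, or two cycles joined by a path of length zero or more. In either case it contains a path together with two further distinct edges, one from each end of the path to a vertex of the path.

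We count such configurations whose path has $a\ge1$ lower nodes and $b\le a+1$ upper nodes.

- For each $a$, there are at most four patterns of alternation between the layers.
- Each lower node on the path has an ordered pair of distinct edges, counting the extra edge if the node is an end. These nodes and pairs can be chosen in at most $(0.98m)^a$ ways.
- The upper nodes can be chosen in at most $m^b$ ways.
- An extra edge at a lower end needs its upper endpoint specified, which gives at most $b$ choices. An extra edge at an upper end is one of at most $a\Delta$ edges. The two extra edges together give at most $((a+1)\Delta)^2$ choices.

Each configuration prescribes the upper endpoints of $a+b+1$ distinct edges, so it occurs with probability $m^{-(a+b+1)}$. The expected number of configurations is at most
$$\frac{4\Delta^2}m\sum_{a\ge1}(a+1)^2\,0.98^a=O(m^{-1/3}).$$
Together with (8), this proves Theorem 3. ∎
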